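# The limits of location adjustment for the minimum volume ellipsoid estimator

Claude

*Autonomous unpublished manuscript*

The Minimum Volume Ellipsoid (MVE) is commonly approximated by searching through $N$ subsets of $p+1$ observations. Croux, Haesbroeck and Rousseeuw (2002) improved this algorithm by recomputing the center of each trial ellipsoid. We determine how far this idea can go in high dimensions. Suppose the data are normal, a fixed positive fraction of at most one half is trimmed, $p$, $n/p$ and $N\le\binom{n}{p+1}$ tend to infinity, and $\ln N=o(p^2)$. Then random or exhaustive search misses the minimal objective value by a factor asymptotic to $\frac{3\sqrt3}{8e}\,p/\sqrt{\ln N}$, with or without optimal location adjustment. A single subset with about $1.54\sqrt{\ln N}$ additional observations does as well. Over arbitrary nondegenerate data, the worst-case factor of exhaustive search is asymptotic to $p$, also after a final adjustment. No rule for choosing the center brings it below $p/2-O(\ln p)$.

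**Keywords:** elemental subsets, location adjustment, lower bound, minimum volume ball, minimum volume ellipsoid, Wishart matrix

## 1. Introduction

Let $X=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^p$ be a data set with no $h$ points on a common hyperplane. For a positive definite matrix $S$, write $d_h^2(\mu,S)$ for the $h$th smallest of the numbers $(\mathbf x_i-\mu)^tS^{-1}(\mathbf x_i-\mu)$. The MVE of Rousseeuw (1985) is given by the center and shape attaining

$$O^*=\min_{\mu,\ |S|=1}d_h^2(\mu,S).\tag{1.1}$$

The $(p+1)$-subset algorithm (Rousseeuw and Leroy 1987) restricts this minimization to a list of index sets $J$ of size $p+1$. Each $J$ supplies its mean $\mu_J$ and, if the matrix $W_J$ below is nonsingular, a shape:

$$W_J=\sum_{i\in J}(\mathbf x_i-\mu_J)(\mathbf x_i-\mu_J)^t,\qquad S_J=|W_J|^{-1/p}W_J .$$

Croux, Haesbroeck and Rousseeuw (2002) proposed to keep $S_J$ and to replace $\mu_J$ by the center of the Minimum Volume Ball (MVB) in the metric of $S_J$. This *location adjustment* changes the objective value from $O^0_J=d_h^2(\mu_J,S_J)$ to $O^a_J=\min_\mu d_h^2(\mu,S_J)$. It can be made for every $J$, or only for a minimizer $\hat J$ of $O_J^0$. We compare the three resulting algorithms with the exact MVE through the affine invariant ratios

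$$R^0=\frac{\min_JO_J^0}{O^*},\qquad R^f=\frac{O^a_{\hat J}}{O^*},\qquad R^a=\frac{\min_JO^a_J}{O^*}.\tag{1.2}$$

Clearly $R^0\ge R^f\ge R^a\ge1$, and the corresponding volume ratios are their $(p/2)$th powers. Any procedure that reports one of the shapes $S_J$ has ratio at least $R^a$, whatever center it uses. Lower bounds on $R^a$ therefore also cover the $L_1$ and reweighted $L_1$ adjustments of the same paper.

In the simulations of that paper, with $p=2$ and $p=3$, adjustment at each step lowered the average objective by 12 to 14 percent. It is known that $(p+1)$-subsets need not yield the exact MVE (Cook, Hawkins and Weisberg 1993; see Van Aelst and Rousseeuw 2009 for a review). Hawkins and Olive (2002) showed that resampling with a fixed number of subsets is inconsistent in regression. We know of no earlier result giving the size of the ratios (1.2) as the dimension grows.

Section 2 obtains their exact first-order behavior at the normal model. Section 3 expresses the value of the whole search as a number of additional observations. The worst case is treated in Section 4, and Section 5 concludes.

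## 2. The objective function at the normal model

Let the $\mathbf x_i$ be i.i.d. $N_p(\mu,\Sigma)$ with $\Sigma$ nonsingular. We take limits along sequences with

$$p\to\infty,\qquad n/p\to\infty,\qquad n/2\le h\le(1-\alpha)n\tag{2.1}$$

for a fixed $\alpha>0$. This includes both usual choices, $h=[(n+p+1)/2]$ and $h=\lceil 3n/4\rceil$. The list consists either of $N$ independent uniformly drawn subsets, or of all $N=\binom n{p+1}$ subsets.

**Theorem 1.** *Assume* (2.1), *and let $N\to\infty$ with $N\le\binom n{p+1}$ and $\ln N=o(p^2)$. Then each of $R^0$, $R^f$ and $R^a$ equals*

$$(1+o_P(1))\,\frac{3\sqrt3}{8e}\,\frac{p}{\sqrt{\ln N}}.\tag{2.2}$$

*In particular, if $\ln n=o(p)$, the three ratios for exhaustive search equal*

$$(1+o_P(1))\,\frac{3\sqrt3}{8e}\sqrt{\frac{p}{\ln(n/p)}}.$$

All proofs are in the Appendix. The lower bound in (2.2) holds for every list of $N$ subsets chosen independently of the data.

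Thus the relative gain from optimal location adjustment tends to zero, while the ratio itself diverges. To halve the ratio within this range, one has to replace $N$ by $N^4$. The data contain no outliers, so the difficulty is unrelated to finding a clean subset.

The cause lies in the small eigenvalues of $W_J$. For a competitive subset, both $O_J^0/O^*$ and $O_J^a/O^*$ are close to $e^{-1}\operatorname{tr}W_J^{-1}$. For $1\ll\tau\ll p$, the event $\operatorname{tr}W_J^{-1}\le\tau$ has probability roughly $\exp\{-\frac{27}{64}p^2/\tau^2\}$. Equating this to $1/N$ suggests (2.2). The proof has to deal with two further issues: the center may be chosen after seeing all the data, and the subsets may overlap heavily.

For complex Wishart matrices, the Laplace transform of $\operatorname{tr}W^{-1}$ was studied by Chen and Its (2010) and Chen and Chen (2015). The leading term $-\frac98s^{2/3}$ in the latter paper's double-scaling expansion corresponds to twice the above rate, as one expects when passing from real to complex entries. We need estimates for real matrices over the whole range of $\tau$, and derive them from the bidiagonal model, whose inverse was used at the hard edge by Ramírez and Rider (2009). The opposite extreme, the worst-conditioned square submatrix of a Gaussian matrix, is studied by Shmalo (2026).

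## 3. A comparison with one larger subset

The definitions of $\mu_J$, $S_J$ and $O_J^0$ also make sense when $J$ has more than $p+1$ elements.

**Theorem 2.** *Assume normal data and* (2.1). *Let $J$ be a single subset of size $p+1+r$, chosen independently of the data, where $r\to\infty$ and $r=o(p)$. Then*

$$O_J^0/O^*=(1+o_P(1))\,\frac{p}{e\,r}.$$

This agrees with (2.2) when

$$r\sim\frac{8}{3\sqrt3}\sqrt{\ln N}\approx1.54\sqrt{\ln N}.$$

On uncontaminated normal data, searching through $N$ subsets and solving an exact MVB problem for each is therefore asymptotically worth this many additional observations in one subset.

## 4. The worst case

We now drop all distributional assumptions and let the list contain every $(p+1)$-subset. As before, no $h$ points lie on a hyperplane.

**Theorem 3.** *Let $p\ge12$ and $n\ge h\ge2p+4$.*

(a) *Every data set satisfies $R^0\le p+2$.*

(b) *There is a data set with*

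$$R^0\ge R^f\ge\frac{p-7}{(1+1/p)(1+p^2)^{1/p}}=p-O(\ln p).$$

(c) *There is a data set with*

$$R^a\ge\lfloor p/2\rfloor\,(p+1)^{-3/p}=p/2-O(\ln p).$$

Part (a) is the classical argument based on a simplex of maximal volume; see Bhaskara, Mahabadi and Vakilian (2023) for versions with a fixed center. The examples (b) and (c) show how little adjustment adds to this guarantee. A final adjustment gains nothing to first order, and adjustment at every step gains at most a factor $2+o(1)$.

## 5. Conclusions

In high dimensions the shape matrices limit the $(p+1)$-subset algorithm, and no choice of center compensates for them. Under the conditions of Theorem 1 we found the resulting loss, including its constant. These results concern the objective function. They do not contradict the gain in location efficiency that $L_1$ adjustment can give, and they do not apply to algorithms that also update the shape.

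One constant remains undetermined. For adjustment at every step, Theorem 3 places the worst case of $R^a/p$ asymptotically between $1/2$ and $1$.

## Appendix

In the proofs of Theorems 1 and 2 we take $\mu=0$ and $\Sigma=I$. The *scatter* of a set of points is its matrix of centered sums of squares and products. For $k$ observations it is Wishart with $k-1$ degrees of freedom, and independent of their mean.

In Lemmas 1 to 3, $W=G^tG$ for a $p\times p$ standard normal matrix $G$, and $L\to\infty$ with $L=o(p^2)$. Put

$$T=\operatorname{tr}W^{-1},\qquad D(\theta)=|I+\theta W^{-1}|,$$

$$m=4\sqrt{L/3},\qquad \tau=\tau(L)=\frac{3p}{2m}=\frac{3\sqrt3\,p}{8\sqrt L},\qquad u_k=\frac{m}{p^{1/3}k^{2/3}}.$$

Note that $m\to\infty$ and $m=o(p)$.

By Silverstein (1985), after reversing the indices, the eigenvalues of $W$ are distributed as those of $BB^t$. Here $B$ is lower bidiagonal with independent entries, $B_{kk}^2=a_k\sim\chi^2_k$ and $B_{k,k-1}^2=b_k\sim\chi^2_{k-1}$. Writing the pivots of $BB^t+\theta I$ as $a_k(1+\theta y_k)$ gives

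$$D(\theta)=\prod_{k=1}^p(1+\theta y_k),\qquad y_k=\frac{1+b_kz_{k-1}}{a_k},\qquad z_k=\frac{y_k}{1+\theta y_k},\qquad z_0=0.\tag{A.1}$$

Also $|W|=\prod a_k$. At $\theta=0$ we have $z_k=y_k$ and $T=\sum y_k\ge\sum1/a_k$. Finally, Taylor expansion of $\ln\Gamma$ gives, for $|t|\le\nu/4$,

$$\ln E(\chi^2_\nu/\nu)^t=\frac{t^2}{\nu}\Big(1+O\Big(\frac{|t|+1}{\nu}\Big)\Big)+O\Big(\frac{|t|}\nu\Big).\tag{A.2}$$

**Lemma 1.** *Fix $0<\eta<1$ and $\omega>0$.*

(a) *For some $c>0$ and all large $p$, $P\{\ln D(\omega/\tau)<(1-\eta)\omega\}\le e^{-(1+c)L}$.*

(b) $P\{T\le(1+\eta)\tau\}\ge e^{-(1+o(1))L}$.

**Proof of part (a):** Put $\theta=\omega/\tau$ and $g_k=\ln(1+\theta y_k)$. Then $\theta z_k=1-e^{-g_k}\le g_k$, so $\ln D(\theta)\ge\theta\sum z_k$. Iterating (A.1) gives

$$z_k=\sum_{j\le k}\frac{e^{-g_j}}{a_j}\prod_{j<l\le k}\frac{b_le^{-g_l}}{a_l}.\tag{A.3}$$

Fix $0<\delta<1$ and let $\gamma=1-\delta^{2/3}$. On the pairs $\delta p\le j\le k\le p$, define a probability distribution

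$$\pi(j,k)=M^{-1}j^{-1}\exp\Big(-\sum_{j<i\le k}u_i\Big).$$

For $\delta p\le l\le p$, put $\pi_l=\pi\{j=l\}$ and $c_l=\pi\{j<l\le k\}$. Then $\pi_l=F_l/(lM)$ and $c_l=F_lH_l/M$, where

$$F_l=\sum_{k=l}^pe^{-\sum_{l<i\le k}u_i},\qquad H_l=\sum_{\delta p\le j<l}j^{-1}e^{-\sum_{j<i\le l}u_i}.$$

On this range $m/p\le u_i\le\delta^{-2/3}m/p$. Comparison with geometric series gives $F_l=O(p/m)$ and $H_l=O(1/m)$ uniformly. Since $1\ll p/m\ll p$, it also gives $F_l\sim1/u_l$ and $H_l\sim1/(lu_l)$ when $l/p\to t\in(\delta,1)$.

By dominated convergence, $M\sim(p/m)\int_\delta^1t^{-1/3}dt=\gamma\tau$. Hence $\pi_l=O(1/p)$ and $c_l=O(1/m)$ uniformly, and $c_l\sim2t^{1/3}/(3\gamma m)$. Dominated convergence again yields

$$\sum c_lu_l\to1,\qquad\sum c_l^2/l\sim\frac1{8\gamma L}.\tag{A.4}$$

Sum (A.3) over $k$, keep the pairs in the support of $\pi$, and apply Jensen's inequality under $\pi$:

$$\ln\sum z_k\ge\ln M+\sum c_lu_l-Y-\sum(\pi_l+c_l)g_l,$$

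where

$$Y=\sum_l\big[(\pi_l+c_l)\ln(a_l/l)-c_l\ln(b_l/l)\big].$$

If $\ln D(\theta)=\sum g_l\le\omega$, the sum $\sum(\pi_l+c_l)g_l$ is $O(1/m)$. In that case

$$\ln D(\theta)\ge(1-o(1))\,\gamma\,\omega\,e^{1-Y}.\tag{A.5}$$

For $s=O(L)$, the exponents $s(\pi_l+c_l)$ are $O(m)=o(p)$. Independence, (A.2) and (A.4) therefore give

$$\ln Ee^{sY}=(1+o(1))\frac{s^2}{4\gamma L}+O(s/m).$$

With $y=1+\eta/2$ and $s=2\gamma yL$, we obtain $P\{Y\ge y\}\le e^{-(\gamma y^2-o(1))L}$. Choose $\delta$ so small that $\gamma y^2>1$ and $\gamma e^{-\eta/2}>1-\eta$. By (A.5), the event in (a) then implies $Y\ge y$ for large $p$. □

**Proof of part (b):** Take $\theta=0$ and $k_0=\lceil\max(p/m^2,\sqrt{p/m})\rceil$. Then $k_0\to\infty$, $k_0=o(\tau)$, and $ku_k\to\infty$ uniformly over $k\ge k_0$.

Define $v_k>1$ by $v_k-1/v_k=u_k$. Let $\tilde P$ be the law obtained by multiplying $a_k$ by $v_k$ and dividing $b_k$ by $v_k$, for all $k>k_0$. Under $\tilde P$, the variable $\ln(d\tilde P/dP)$ has mean at most

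$$\sum\frac k2\Big(v_k+\frac1{v_k}-2\Big)\le\frac18\sum ku_k^2\le\frac{3m^2}{16}=L,$$

and variance at most $\frac12\sum ku_k^2\le4L$. It is thus below $(1+o(1))L$ with $\tilde P$-probability tending to one. It suffices to show that $\tilde P\{T\le(1+\eta)\tau\}$ stays bounded away from zero.

The first $k_0$ steps are unchanged. Induction in (A.1) shows that $y_k\sim1/\chi_1^2$ for $k\le k_0$, because an independent product of a $\mathrm{Beta}(\frac12,\frac{k-1}2)$ and a $\chi_k^2$ variable is $\chi^2_1$.

Moreover, $\sum_{k\le k_0}y_k$ is distributed as $\operatorname{tr}W_0^{-1}$ for a square Wishart matrix $W_0$ of order $k_0$, and this is $O_P(k_0)$. Indeed, for an independent standard normal $\xi$, the variable $\xi^tW_0^{-1}\xi$ is distributed as $\chi^2_{k_0}/\chi^2_1$. By the Paley–Zygmund inequality, it exceeds $\frac12\operatorname{tr}W_0^{-1}$ with conditional probability at least $1/12$.

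For $k\ge k_0$, let $\bar y_k$ be the $\tilde P$-mean of $y_k$ given the first $k_0$ steps. For $k>k_0$,

$$\bar y_k=\frac1{v_k(k-2)}+\rho_k\bar y_{k-1},\qquad\rho_k=\frac{k-1}{v_k^2(k-2)}.$$

Since $v_k^2\ge1+u_k$, we have $\rho_k\le(k-2)/k$ for large $p$. Since $u_{k-1}\ge u_k$, $1-v_k^{-2}=u_k/v_k$ and $v_k\le1+u_k$, we also have, uniformly,

$$\frac1{ku_k}-\frac{\rho_k}{(k-1)u_{k-1}}\ge\frac1{v_k(k-2)}\Big(1-\frac{2v_k}{ku_k}\Big)=\frac{1-o(1)}{v_k(k-2)}.$$

By induction,

$$\bar y_k\le\frac{1+o(1)}{ku_k}+y_{k_0}\frac{k_0(k_0-1)}{k(k-1)}.$$

As $\sum1/(ku_k)\le\tau$, it follows that $\sum_{k>k_0}\bar y_k\le(1+o(1))\tau+k_0y_{k_0}$. Markov's inequality and $k_0=o(\tau)$ finish the proof. □

**Lemma 2.** *There are constants $\epsilon_p\to0$ such that, with probability at least $1-e^{-2L}$,*

$$\frac pe\Big(1+\epsilon_p\sqrt{T/\tau}\Big)^{-2}\le|W|^{1/p}\le(1+o(1))\frac pe .$$

**Proof:** Put $\Delta_k=|\sqrt{a_k}-\sqrt k|$. The Chernoff bound gives $P\{\Delta_k\ge t\}\le2e^{-t^2/2}$, so $Ee^{\Delta_k^2/4}\le3$. Hence $\|\Delta\|^2\le8(p+L)$, except with probability at most $e^{-2L}$.

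From $\sqrt k\le\sqrt{a_k}(1+\Delta_k/\sqrt{a_k})$, the arithmetic-geometric mean and Cauchy–Schwarz inequalities give

$$p/e\le(p!)^{1/p}\le|W|^{1/p}\big(1+\|\Delta\|\sqrt T/p\big)^2 .$$

This is the lower bound, with $\epsilon_p^2=8(p+L)\tau/p^2\to0$. In the same way, for any $\delta>0$,

$$|W|^{1/p}\le\prod_k(k+\delta p)^{1/p}\,\big(1+\|\Delta\|/(p\sqrt\delta)\big)^2.$$

Since $\|\Delta\|=o(p)$, letting $\delta\to0$ slowly gives the upper bound. □

The next lemma controls overlapping subsets. We use two Gaussian inequalities. A $\Lambda$-Lipschitz function $f$ of a standard normal vector satisfies $Ee^{t(f-Ef)}\le e^{t^2\Lambda^2/2}$ (Boucheron, Lugosi and Massart 2013). The least singular value of a $j\times p$ standard normal matrix, $j\le p$, is below $\sqrt p-\sqrt j-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).

**Lemma 3.** *Let $w=\exp\{-\lambda(T-\kappa)_+\}$, where $\lambda,\kappa>0$, $\lambda(1+\kappa)=O(L)$ and $Ew\ge e^{-L}$. Let $G_1$ consist of the first $j$ rows of $G$. For fixed $\varepsilon>0$ there is a constant $C$ such that, uniformly in $j\le(1-\varepsilon)p$,*

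$$E\big[E(w\mid G_1)^2\big]\le(1+o(1))\,(Ew)^2\exp(CjL^2/p^3).$$

**Proof:** Let $s_1,\dots,s_j$ be the singular values of $G_1$, and put $\beta_i=s_i^{-2}$. Rotate $G_1$ to the form $(\operatorname{diag}(s_i),0)$ and invert the resulting block triangular matrix. Conditionally on $G_1$, this represents $T$ as

$$T=T_0+\sum_{i=1}^j\beta_i(1+q_i),\qquad T_0=\|G_0^{-1}\|_F^2,\qquad q_i=\|G_0^{-1}\xi_i\|^2.$$

Here the square matrix $G_0$ of order $p-j$ and the vectors $\xi_i$ are independent and standard normal. Write $E_0$ for expectation over them, and set $\psi(\beta)=-\ln E_0w$ for $\beta\in[0,\infty)^j$. The function $\psi$ is nonnegative and nondecreasing in each coordinate. Since $Ew\ge e^{-L}$, we have $\psi(0)\le L$.

Given all variables except $\xi_i$, the weight $w$ is a nonincreasing function of $q_i$, whose mean is $T_0$. Hence $E_0(wq_i)\le E_0(wT_0)$. Furthermore $\lambda T_0\le\lambda\kappa+\ln(1/w)$, and Jensen's inequality gives $E_0[w\ln(1/w)]/E_0w\le\psi$. With $K=\lambda(1+\kappa)$, we conclude that

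$$0\le\frac{\partial\psi}{\partial\beta_i}\le\frac{\lambda E_0[w(1+q_i)]}{E_0w}\le K+\psi .$$

Put $C_1=16/\varepsilon^2$. On the cube $[0,C_1/p]^j$, this inequality implies $K+\psi\le(K+L)e^{C_1}$. So $\psi$ and its partial derivatives are $O(L)$ there.

Let $\tilde\psi\le\psi$ be the value of $\psi$ at the truncated arguments $\min(s_i^{-2},C_1/p)$. Each argument is $O(p^{-3/2})$-Lipschitz in $s_i$, and the vector of singular values is 1-Lipschitz in the Frobenius norm. Thus $\tilde\psi$ is an $O(L\sqrt j\,p^{-3/2})$-Lipschitz function of $G_1$, and

$$Ee^{-2\psi}\le Ee^{-2\tilde\psi}\le\exp(-2E\tilde\psi+CjL^2/p^3).$$

The event $A$ that no argument is truncated has probability at least $1-e^{-\varepsilon^2p/32}$. Since $0\le\tilde\psi=O(L)$ and $L=o(p^2)$, Jensen's inequality gives

$$Ew\ge P(A)\exp\{-E\tilde\psi/P(A)\}=(1-o(1))e^{-E\tilde\psi}.$$

Combining the last two displays proves the lemma. □

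**Lemma 4.** *Under* (2.1), $O^*=(1+o_P(1))p$.

**Proof:** Taking center $0$ and $S=I$ gives the upper bound, since $\chi_p^2/p\to1$ in probability and $h\le(1-\alpha)n$.

Conversely, let $V$ be the scatter of the $h$ points closest to $\mu$ in the metric of $S$, where $|S|=1$. Then

$$h\,d_h^2(\mu,S)\ge\operatorname{tr}(S^{-1}V)\ge p|V|^{1/p}.\tag{A.6}$$

For a fixed $h$-subset, $|V|$ is a product of independent $\chi_\nu^2$ variables with $h-p\le\nu<h$. For small fixed $\eta>0$, apply (A.2) with $t=-\eta h/4$. It shows that $|V|\le e^{-\eta p}\prod\nu$ has probability at most $\exp\{-\eta^2hp/8+O(p)\}$. A union bound over the at most $2^n$ subsets completes the proof. □

**Proof of Theorem 1, lower bound:** Let $L=\ln N$ and fix a small $\eta>0$. Each $W_J$ is distributed as $W$; write $T_J$ and $D_J$ accordingly. We have $O^a_J=|W_J|^{1/p}Q_J$, where $Q_J=\min_\mu d_h^2(\mu,W_J)$.

Put $h'=h-p-1$. Any $h$ observations include $h'$ outside $J$. Hence $h'Q_J\ge\operatorname{tr}(W_J^{-1}V_H)$ for some set $H$ of size $h'$ disjoint from $J$, where $V_H$ is its scatter.

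For fixed $J$ and $H$, and any $\theta>0$ depending only on $W_J$,

$$E\big[\exp\{-\tfrac\theta2\operatorname{tr}(W_J^{-1}V_H)\}\mid W_J\big]=D_J(\theta)^{-(h'-1)/2}.$$

So the event $\theta\operatorname{tr}(W_J^{-1}V_H)\le(h'-1)(\ln D_J(\theta)-10)$ has probability at most $e^{-5(h'-1)}$, which is at most $e^{-5n/3}$ for large $p$. There are at most $4^n$ pairs $(J,H)$. With probability tending to one, all $J$ therefore satisfy

$$\theta Q_J\ge(1-1/h')(\ln D_J(\theta)-10)$$

for both $\theta=10/(\eta\tau)$ and $\theta=e^{11}/T_J$.

By a union bound over the list, we may also assume that all its members satisfy the bounds of Lemma 2 and avoid the event in Lemma 1(a) with $\omega=10/\eta$. Using $D_J(\theta)\ge\theta T_J$ for the second value of $\theta$, we obtain

$$Q_J\ge(1-o(1))\max\{(1-2\eta)\tau,\ e^{-11}T_J\}.$$

If $T_J\le e^{12}\tau$, Lemma 2 gives $O_J^a\ge(1-2\eta-o(1))p\tau/e$. If $T_J>e^{12}\tau$, use the second term of the maximum and the fact that $T/(1+\epsilon_p\sqrt{T/\tau})^2$ increases with $T$. This gives $O_J^a\ge(1-o(1))p\tau$. As $\eta$ is arbitrary, Lemma 4 yields $R^a\ge(1-o_P(1))\tau/e$. □

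**Proof of Theorem 1, upper bound:** Exhaustive search is at least as good as $\binom n{p+1}$ random draws, so it suffices to consider a random list $J_1,\dots,J_N$. Fix $0<\eta<1/10$ and put

$$\kappa=(1+\eta)\,\tau((1-\eta)L),\qquad\lambda=\frac L{\eta\kappa},\qquad w_J=e^{-\lambda(T_J-\kappa)_+},\qquad Z=\sum_{i=1}^Nw_{J_i}.$$

By Lemma 1(b),

$$Ew\ge e^{-(1-\eta+o(1))L}.\tag{A.7}$$

*Step 1: $Z/EZ\to1$ in probability.* For fixed $J,J'$ with $|J\cap J'|=j$, put $\rho(j)=E(w_Jw_{J'})/(Ew)^2$. Then $\rho(0)=1$, and always $\rho(j)\le1/Ew$.

For $1\le j\le p$, the Helmert transformation writes $W_J=G^tG$ with the following independent standard normal rows:

- $j-1$ contrasts within $J\cap J'$;
- one contrast $\mathbf v$ between the means of $J\cap J'$ and $J\setminus J'$;
- $p-j$ contrasts within $J\setminus J'$.

Do the same for $J'$, with the same first $j-1$ rows and with $\mathbf v'$ in place of $\mathbf v$. The last $p-j$ rows of each matrix are independent of all other rows of both. Integrating them out and applying Cauchy–Schwarz gives $E(w_Jw_{J'})\le E[E(w\mid G_1)^2]$. Thus Lemma 3 bounds $\rho(j)$ for $j\le(1-\varepsilon)p$, where we take $\varepsilon=\eta/2$.

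Now let $j$ be the overlap of two independent random subsets. Then

$$\frac{EZ^2}{(EZ)^2}\le\frac1{N\,Ew}+E\rho(j),$$

and the first term tends to zero by (A.7). Put $\ell=\ln(n/p)$, so that $\ell\to\infty$ and $L\le(1+o(1))p\ell$. We have

$$P\{j>(1-\varepsilon)p\}\le2^{p+1}\Big(\frac{p+1}n\Big)^{(1-\varepsilon)p}=e^{-(1-\varepsilon-o(1))p\ell}=o(Ew).$$

These overlaps therefore contribute $o(1)$ to $E\rho(j)$.

For the others, put $t=CL^2/p^3$. Then $t=O(\ell^2/p)$, and also $t=o(\ell)$ because $L=o(p^2)$. Consequently

$$\ln Ee^{tj}\le\frac{(p+1)^2}{n}(e^t-1)\le\frac{(p+1)^2}{n}\,te^t=O\big(\ell^2e^{-\ell+o(\ell)}\big)\to0 .$$

Hence $EZ^2/(EZ)^2\to1$, which proves Step 1.

*Step 2: most of the weight is on good subsets.* Fix $J$, and let $P_w$ be the law of the data reweighted by $w_J/Ew$. Under $P_w$, the mean $\mu_J$ and the observations outside $J$ keep their distribution and remain independent of $W_J$.

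By (A.7), events of $P$-probability at most $e^{-L}$ have $P_w$-probability $o(1)$. Also $P_w\{T_J>(1+\eta)\kappa\}\le e^{-L}/Ew\to0$. By Lemmas 1(a) and 2, with $P_w$-probability tending to one,

$$T_J\le(1+3\eta)\tau,\qquad\ln D_J(1/\tau)\ge1-\eta,\qquad|W_J|^{1/p}\le(1+\eta)p/e .$$

On this event the eigenvalues $\nu_i$ of $(\tau W_J)^{-1}$ are at most 2, so

$$\tfrac16\sum\nu_i^2\le\sum\{\nu_i-\ln(1+\nu_i)\}\le4\eta .$$

Given such a $W_J$ and $i\notin J$, the variable $(\mathbf x_i-\mu_J)^t(\tau W_J)^{-1}(\mathbf x_i-\mu_J)$ has mean at most $1+4\eta$ and variance at most $50\eta$, for large $p$. It exceeds $b=1+4\eta+\eta^{1/4}$ with probability at most $50\sqrt\eta$.

Call $J$ *bad* if $O_J^0>b(1+\eta)p\tau/e$. On the above event, this requires at least $\alpha n-p-1\ge\alpha n/2$ exceedances. Thus $P_w(J\text{ bad})\le100\sqrt\eta/\alpha+o(1)$.

The total weight of the bad members of the list has mean $P_w(J\text{ bad})\,EZ$. By Step 1 and Markov's inequality, the probability that all members are bad is at most $200\sqrt\eta/\alpha+o(1)$. Letting $\eta\to0$ and using Lemma 4 gives $R^0\le(1+o_P(1))\tau/e$. This proves (2.2). The last assertion of the theorem follows from $\ln\binom n{p+1}\sim p\ln(n/p)$. □

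**Proof of Theorem 2:** Now $W_J$ is Wishart with $p+r$ degrees of freedom. The inverse Wishart moments (von Rosen 1988) are

$$ET_J=\frac p{r-1},\qquad ET_J^2=\frac{p\{p(r-2)+2\}}{r(r-1)(r-3)},\qquad E\operatorname{tr}W_J^{-2}=\frac{p(p+r-1)}{r(r-1)(r-3)}.$$

Hence $T_J=(1+o_P(1))p/r$ and $\operatorname{tr}W_J^{-2}=o_P(T_J^2)$. By Chebyshev's inequality, all but $o_P(n)$ observations have squared distance $(1+o(1))p/r$ from $\mu_J$ in the metric of $W_J$.

Further, $|W_J|$ is a product of independent $\chi_k^2$ variables with $r<k\le p+r$, so $|W_J|^{1/p}=(1+o_P(1))p/e$. Lemma 4 gives the result. □

**Proof of Theorem 3, part (a):** Let $\lambda^J(\mathbf x)$ be the vector of barycentric coordinates of $\mathbf x$ in the simplex $J$. Mapping the vertices to the unit vectors of $\mathbb R^{p+1}$ shows that

$$(\mathbf x-\mu_J)^tW_J^{-1}(\mathbf x-\mu_J)=\|\lambda^J(\mathbf x)\|^2-\frac1{p+1}.\tag{A.8}$$

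Among $h$ points covered by the MVE, choose a simplex $J$ of maximal volume. The barycentric coordinates of these points are signed volume ratios, so they lie in $[-1,1]$. Thus (A.8) is at most $p(p+2)/(p+1)$ for each of them. The argument for (A.6) gives $p|W_J|^{1/p}\le(p+1)O^*$. Multiplying the two bounds yields $O^0_J\le(p+2)O^*$. □

**Proof of Theorem 3, parts (b) and (c):** We first show that it suffices to construct examples with $n=h\le2p+4$. When $n=h$, repeating points changes none of the objective values, so $h$ can be increased.

To increase $n$ with $h$ fixed, add a point $s\mathbf v$, where $\mathbf v$ is parallel to no hyperplane spanned by data points, and let $s\to\infty$. The scatter of any $h$-subset containing the new point has determinant tending to infinity. By (A.6), the cost of covering such a subset diverges, uniformly over centers and shapes.

A nondegenerate simplex $J$ containing the new point has one diverging eigenvalue of $W_J$, while the others stay bounded. Hence $\operatorname{tr}S_J^{-1}\to\infty$. By the first inequality in (A.6), covering any $h$ of the old points with this shape also has diverging cost. For large $s$ the ratios (1.2) are therefore unchanged, and no $h$ points lie on a hyperplane. This step can be repeated.

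*Example for* (b). Identify $\mathbb R^p$ with the affine hull of the unit vectors $e_0,\dots,e_p$ in $\mathbb R^{p+1}$. Put $k=2\lfloor p/2\rfloor$, $\sigma=\sum_{i=1}^k(-1)^ie_i$ and $t=\sqrt{1-6/k}$. The data are $e_0,\dots,e_p$ together with $\mathbf x^\pm=e_0\pm t\sigma$.

The simplex $J_0=\{e_0,\dots,e_p\}$ has scatter $I$. Taking its mean as center and a shape proportional to $I+p\sigma\sigma^t$ shows that

$$O^*\le(1+1/p)(1+p^2)^{1/p}.$$

By (A.8), $O^0_{J_0}<1+t^2k=k-5$. Every other nondegenerate simplex $J$ is of one of two types.

- It omits $e_0$ and one of $\mathbf x^\pm$. Then $|W_J|=1$, and the omitted point $\mathbf x^\pm$ has $\|\lambda^J\|^2=1+4t^2k$. So $O_J^0\ge4(k-6)$.
- It omits one of the collinear points $e_0,\mathbf x^+,\mathbf x^-$, and some $e_i$ with $1\le i\le k$. Then $|W_J|\ge t^2$, and $e_i$ has at least $k-1$ coordinates equal to $\pm1$. So $O_J^0\ge t^{2/p}(k-2)\ge k-3$.

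Hence $\hat J=J_0$. A ball covering both $\mathbf x^+$ and $\mathbf x^-$ has squared radius at least $t^2k\ge p-7$. This proves (b).

*Example for* (c). Split $\mathbb R^p$ into orthogonal subspaces of dimensions $q_1=\lfloor p/2\rfloor$ and $q_2=\lceil p/2\rceil$. In each, take the unit vertices of a centered regular simplex, together with their negatives. These $2p+4$ points lie on the unit sphere, so $O^*\le1$.

A nondegenerate $J$ contains at least $q_i$ points from subspace $i$, and hence exactly $q_i$ for one value of $i$. In that subspace some pair $\pm\mathbf v$ is omitted, and $\mathbf v$ is a sum of the $q_i$ chosen points with coefficients $\pm1$. The matrix $M_J=\sum_{l\in J}\mathbf x_l\mathbf x_l^t$ is block diagonal and $W_J\preceq M_J$. Therefore

$$\mathbf v^tW_J^{-1}\mathbf v\ge\mathbf v^tM_J^{-1}\mathbf v=q_i\ge q_1 .$$

Covering both $\mathbf v$ and $-\mathbf v$ requires at least this squared radius in the metric of $W_J$, whatever the center.

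Any $q_i$ vertices of the $i$th regular simplex have a determinant of the same absolute value $\kappa_i$, where $\kappa_i^2=(1+1/q_i)^{q_i-1}/q_i\ge1/q_i$. Expand the determinant with rows $(\mathbf x_l^t,1)$, $l\in J$, along its last column. This shows that it is a nonzero integer multiple of $\kappa_1\kappa_2$. Its square equals $(p+1)|W_J|$, so $|W_J|\ge(p+1)^{-3}$. Hence $O_J^a\ge q_1(p+1)^{-3/p}$ for every $J$, which proves (c). □

## References

Bhaskara A., Mahabadi S., and Vakilian A. 2023. Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

Boucheron S., Lugosi G., and Massart P. 2013. Concentration Inequalities. Oxford University Press, Oxford.

Chen M. and Chen Y. 2015. Singular linear statistics of the Laguerre unitary ensemble and Painlevé III: Double scaling analysis. Journal of Mathematical Physics 56. arXiv:1412.0102.

Chen Y. and Its A. 2010. Painlevé III and a singular linear statistics in Hermitian random matrix ensembles, I. Journal of Approximation Theory 162: 270–297.

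Cook R.D., Hawkins D.M., and Weisberg S. 1993. Exact iterative computation of the robust multivariate minimum volume ellipsoid estimator. Statistics and Probability Letters 16: 213–218.

Croux C., Haesbroeck G., and Rousseeuw P.J. 2002. Location adjustment for the minimum volume ellipsoid estimator. Statistics and Computing 12: 191–200.

Davidson K.R. and Szarek S.J. 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, pp. 317–366.

Hawkins D.M. and Olive D.J. 2002. Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm. Journal of the American Statistical Association 97: 136–159.

Ramírez J.A. and Rider B. 2009. Diffusion at the random matrix hard edge. Communications in Mathematical Physics 288: 887–906.

Rousseeuw P.J. 1985. Multivariate estimation with high breakdown point. In: Mathematical Statistics and Applications, Vol. B, Reidel, Dordrecht, pp. 283–297.

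Rousseeuw P.J. and Leroy A.M. 1987. Robust Regression and Outlier Detection. John Wiley, New York.

Shmalo Y. 2026. Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249.

Silverstein J.W. 1985. The smallest eigenvalue of a large dimensional Wishart matrix. The Annals of Probability 13: 1364–1368.

Van Aelst S. and Rousseeuw P.J. 2009. Minimum volume ellipsoid. WIREs Computational Statistics 1: 71–82.

von Rosen D. 1988. Moments for the inverted Wishart distribution. Scandinavian Journal of Statistics 15: 97–109.
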